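# Menu Selection under Pessimism: Tight Bounds on Integer Variables and Formulation Size

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Menu Selection problem of Aziz, Mattei, Narang and Roy, $n$ agents with dietary restrictions order from $m$ options. A menu is optimistically valid if a planner can use it to feed everyone. It is pessimistically valid if everyone is fed however the agents serve themselves. Their integer program for the pessimistic case has up to $n(n-1+m)$ auxiliary binary variables, while the optimistic one has none. We determine how much of this gap can be removed in the worst case.

First, $n(n-1)$ auxiliary integer variables suffice to describe the pessimistically valid menus exactly, and $(1-o(1))n^2$ are necessary, even with arbitrary convex constraints. Second, the convex hull of the minimum sized such menus has a linear formulation of size $2^{n^2+O(n\log n)}m$. On some instances with $2^{O(n)}$ options, every exact linear or semidefinite formulation has size $2^{\Omega(n^2)}$. Both lower bounds are unconditional. Third, a minimum sized menu can be found in time $2^{n^2+O(n\log n)}$ times a polynomial. Under the Satisfiability Hypothesis, the exponent cannot be lowered to $n^{2-\varepsilon}$. All three lower bounds hold when every option serves one person, in which case the optimistic problem is trivial.

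## 1 Introduction

A host who orders for a buffet does not decide who eats what. A guest with no restrictions may take the last portion that another guest could have eaten. Aziz, Mattei, Narang and Roy [1] formalized this concern in the *Menu Selection* problem. They ask for a smallest order that feeds everyone, either when a planner fills the plates (optimistic consumption) or when the guests do so in the worst possible way (pessimistic consumption).

Both versions are NP-hard, but the exact methods in [1] treat them very differently. The optimistic version has an algorithm whose only exponential dependence on $n$ and $m$ is $2^n$. It also has a mixed integer program in which only the ordered quantities are integer. The pessimistic program adds a binary variable for each ordered pair of competing agents and each acceptable agent–option pair, and the stated running time is $O^*(2^{n(n-1+m)})$. We ask how far these pessimistic bounds can be improved.

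**Example 1.1 (Motivating Example).** There are three agents and three dishes $o_1,o_2,o_3$, each serving one person. Agent $i$ eats everything except $o_i$. The orders $(2,2,0)$ and $(2,0,2)$ both feed everyone under self-service: each agent accepts a dish that has two servings and only one other taker.

Their average $(2,1,1)$ fails. If agent 3 takes $o_2$ and agent 2 takes $o_3$, then agent 1 goes hungry. Hence no convex constraints on the quantities alone describe the valid orders. A program must also record which competitors each agent is protected against.

There are about $n^2$ bits in such a record. We show that almost all of them are needed.

### Our Contributions

Table 1 summarizes the results. The upper bounds hold for all instances. The lower bounds use instances in which every serving size is one.

**Integer Variables.** The agent–option binary variables in the program of [1] can be eliminated. The remaining $n(n-1)$ are asymptotically optimal, including the leading constant. For each fixed $\varepsilon>0$, there are instances with polynomially many options on which every exact formulation needs $(1-\varepsilon)n^2$ auxiliary integer variables (Theorem 5.1). This bound allows unbounded integer variables, any number of continuous variables, and arbitrary convex constraints.

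**Computational Results.** Our main construction uses $O(k)$ agents to encode all $k^2$ cells of a binary crossword (Theorem 4.1). It turns a CNF formula of length $\ell$ into an instance with $O(\sqrt\ell)$ agents and $2^{O(\sqrt\ell)}$ options. Under the Satisfiability Hypothesis, the power $n^2$ in the exponent of the running time is therefore best possible (Theorem 4.3).

**Linear and Semidefinite Programs.** We combine this construction with a theorem of Lee, Raghavendra and Steurer [13]. On instances with $2^{O(n)}$ options, exact linear and semidefinite formulations can require size $2^{\Omega(n^2)}$ (Theorem 5.2). Size $O(3^nm)$ always suffices in the optimistic case. This separates the two consumption models without any complexity assumption.

| | Optimistic | Pessimistic, upper bound | Pessimistic, lower bound |
|---|---|---|---|
| Auxiliary integer variables | $0$ [1] | $n(n-1)$ | $(1-o(1))n^2$ |
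| LP or SDP size | $O(3^nm)$ | $2^{n^2+O(n\log n)}m$ | $2^{\Omega(n^2)}$, with $m=2^{O(n)}$ |
| Running time | $O^*(2^nm^3s_{\max})$ [1] | $2^{n^2+O(n\log n)}\,\mathrm{poly}$ | no $2^{O(n^{2-\varepsilon})}\,\mathrm{poly}$, under SH |

*Table 1: Worst case bounds. SH is the Satisfiability Hypothesis and $s_{\max}$ is the largest serving size. Upper bounds without a citation are from Proposition 3.3.*

Related work is discussed in Appendix A. The later appendices contain the proofs omitted from the main text.

## 2 Model

We use the model of [1]. An instance $I$ has agents $N=[n]$ and a set $O$ of $m$ options. Each option $o$ has a positive integer serving size $s_o$, and each agent $i$ has a nonempty acceptability set $A_i\subseteq O$. The instance has *unit servings* if $s_o=1$ for all $o$. We write $N(o)$ for the agents who accept $o$, and $N(S)=\bigcup_{o\in S}N(o)$.

A *menu* is a vector $q\in\mathbb Z_{\ge0}^O$. It provides $q(S)=\sum_{o\in S}q_os_o$ servings from a set $S\subseteq O$. Its *size* is $q(O)$. We write $\log$ for the base two logarithm.

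### Consumption Models

The consumption graph of $q$ has one vertex per agent and one per serving. It joins each agent to the servings that the agent accepts.

**Definition 2.1 (Valid Menus).** A menu is *optimistically valid* if some matching of its consumption graph covers all agents. It is *pessimistically valid* if every maximal matching does. These sets of menus are denoted by $\Lambda(I)$ and $\Gamma(I)$. The minimum sized members of $\Gamma(I)$ form $\Gamma^*(I)$.

From here on, "valid" alone means pessimistically valid.

### Formulations

The programs of [1] have integer variables $0\le q_o\le\lceil n/s_o\rceil$ and are feasible exactly when $q$ is valid under the relevant model. We keep this requirement and place no limit on the size of the program.

**Definition 2.2 (Mixed Integer Formulation).** A *formulation of $\Gamma(I)$ with $t$ auxiliary integer variables* is a convex set $C\subseteq\mathbb R^O\times\mathbb R^t\times\mathbb R^p$, for any $p$, with the following property. For every menu $q$ with $q_o\le\lceil n/s_o\rceil$ for all $o$,
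$$q\in\Gamma(I)\iff (q,z,w)\in C\text{ for some }z\in\mathbb Z^t,\ w\in\mathbb R^p .$$

To dispense with integer variables altogether, one describes the convex hull of the menus.

**Definition 2.3 (Linear and Semidefinite Formulations).** A *linear formulation of size $r$* expresses a polyhedron as an affine image of the solution set of $r$ linear inequalities and any number of equations. A *semidefinite formulation of size $r$* expresses it as an affine image of an affine slice of the cone of $r\times r$ positive semidefinite matrices.

Our polyhedra contain no lines, so a linear formulation yields a semidefinite one of the same size.

## 3 Characterizations of Valid Menus

Call a nonempty set $S\subseteq O$ *safe* under $q$ if $q(S)\ge|N(S)|$. The following criterion is from [1, Section 4.2]. We include its short proof.

**Lemma 3.1 (Safe Sets).** *A menu is valid if and only if every $A_i$ contains a safe set.*

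*Proof.* Suppose that $S\subseteq A_i$ is safe. A maximal matching that misses $i$ must match all $q(S)$ servings of $S$ to the $|N(S)|-1$ other agents in $N(S)$, which is impossible.

Suppose instead that $A_i$ contains no safe set. Then $q(S)\le|N(S)\setminus\{i\}|$ for all $S\subseteq A_i$. By Hall's theorem, all servings acceptable to $i$ can be matched to other agents. Any maximal extension of this matching misses $i$. ∎

A *profile* is a tuple $T=(T_i)_{i\in N}$ with $i\in T_i\subseteq N$. Put $O_i(T)=\{o\in A_i:N(o)\subseteq T_i\}$.

**Lemma 3.2 (Profiles).** *A menu $q$ is valid if and only if some profile $T$ satisfies*
$$q(O_i(T))\ge|T_i|\qquad\text{for all }i\in N. \tag{1}$$

*Proof.* Given safe sets $S_i\subseteq A_i$, take $T_i=N(S_i)$. Conversely, (1) makes $O_i(T)$ a safe subset of $A_i$. ∎

There are $2^{n(n-1)}$ profiles, and each leaves a covering problem with $n$ demands of at most $n$. This gives our upper bounds, which are proved in Appendix B.

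**Proposition 3.3 (Upper Bounds).** *For every instance $I$:*

1. *$\Gamma(I)$ has a mixed integer formulation with $n(n-1)$ auxiliary binary variables and polynomially many linear constraints.*
2. *A member of $\Gamma^*(I)$ can be found in time $2^{n^2+O(n\log n)}|I|^{O(1)}$.*
3. *Both $\operatorname{conv}\Gamma(I)$ and $\operatorname{conv}\Gamma^*(I)$ have linear formulations of size $2^{n^2+O(n\log n)}m$.*
4. *$\operatorname{conv}\Lambda(I)$ has a linear formulation of size $O(3^nm)$.*

## 4 Computing Minimum Sized Valid Menus

### 4.1 Encoding Crosswords

We reduce from the following problem.

> **Binary Crossword**
>
> **Given:** An order $k$ and dictionaries $\mathcal R_1,\dots,\mathcal R_k,\mathcal C_1,\dots,\mathcal C_k\subseteq\{0,1\}^k$.
>
> **Question:** Is there a *solution*, that is, a matrix $Z\in\{0,1\}^{k\times k}$ whose $i$th row is in $\mathcal R_i$ and whose $j$th column is in $\mathcal C_j$, for all $i$ and $j$?

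The crossword is *balanced* if $k\ge2$ is even and every word has exactly $k/2$ ones.

**Theorem 4.1.** *Given a balanced crossword of order $k$, one can construct in polynomial time a bound $B$ and a unit serving instance with the following properties.*

1. *There are $37k+34$ agents, one option for each word of each dictionary, and twelve further options.*
2. *There is a bijection $Z\mapsto q^Z$ from the solutions to the valid menus of size at most $B$.*
3. *The menu $q^Z$ has size exactly $B$. It orders the option for each row and each column of $Z$ once, and no other word option.*

**Construction Overview.** A *checker* for column $j$ accepts a row word exactly when its $j$th letter is 1. The ordered row words that it accepts thus spell out an entire column, and *markers* let it compare this column with an ordered column word.

The obstacle is that one extra serving of a popular option could help all checkers at once. We first force a large stock of food that leaves some agents slightly short. *Guards* then ensure that the rest of the budget is spent on one word per row and column.

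*Proof.* Put $g=2k+2$ and $L=5g$. The *small options* are divided into $g$ groups. There is one group for each row and each column, with an option for each word in its dictionary. The last two groups each consist of a single *filler* option.

The agents form the following disjoint sets.

- $Y_1$ consists of $4k$ checkers, four for each column.
- $Y_2$ and $Y_3$ each consist of $g$ guards, one for each group.
- There are $k$ markers $\mu_1,\dots,\mu_k$.
- For each $t\in\{1,2,3\}$, there are agents $a_t,b_t,c_t$ and a padding set $P_t$ of size $2g-2$.
- There is a common padding set $P_0$ of size $8g-1$.

This gives $5k+16g+2=37k+34$ agents. Note that $|P_0\cup P_t|=2L-3$. Define
$$X_1=Y_2\cup Y_3\cup\{\mu_1,\dots,\mu_k\},\qquad X_2=Y_1\cup Y_3,\qquad X_3=Y_1\cup Y_2 .$$
Each of these sets has at most $3g-2$ members. The options are as follows, where $t\in\{1,2,3\}$.

| Option | Accepted by |
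|---|---|
| $e_t$ | $P_0\cup P_t\cup\{a_t,b_t\}\cup X_t$ |
| $f_t$ | $P_0\cup P_t\cup\{a_t,c_t\}$ |
| $f'_t$ | $P_0\cup P_t\cup\{b_t,c_t\}$ |
| $u$ | all markers |
| word $\alpha\in\mathcal R_i$ | $\mu_i$; the checkers of each column $j$ with $\alpha_j=1$; the guards of all other groups |
| word $\beta\in\mathcal C_j$ | the checkers of column $j$; each $\mu_i$ with $\beta_i=1$; the guards of all other groups |
| filler | all checkers; the guards of all other groups |

Set
$$B=\sum_{t=1}^3(|X_t|+3L)+k+g .$$

The agents in $Y_t$ accept the pair $E_t=\{e_1,e_2,e_3\}\setminus\{e_t\}$, and otherwise only small options. The neighborhoods of the two options in $E_t$ intersect in $P_0\cup Y_t$. Hence every menu satisfies
$$|N(E_t)|-q(E_t)=\sum_{e\in E_t}\bigl(|N(e)|-q_e\bigr)-(8g-1)-|Y_t| . \tag{2}$$
We call this quantity the *shortfall* of $E_t$.

**Constructing a menu from a solution.** Let $q^Z$ order $|X_t|+L$ copies of $e_t$, $L$ copies each of $f_t$ and $f'_t$, and $k$ copies of $u$. It also orders each filler, each row of $Z$ and each column of $Z$ once. Its size is $B$.

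Any two of $e_t,f_t,f'_t$ form a safe set, which takes care of $a_t,b_t,c_t$ and the padding agents. The markers have the safe set $\{u\}$.

We have $|N(e_t)|-q^Z_{e_t}=L-1$. By (2), the shortfall of $E_t$ is $2g-1-|Y_t|$. This is $3$ for $t=1$, and $g-1$ for $t=2,3$.

A guard in $Y_t$ accepts $g-1$ ordered small options. Adding them to $E_t$ brings in no new agents, because $N(E_t)$ already contains all checkers, guards and markers. The resulting set is safe.

For a checker of column $j$, add to $E_1$ both fillers, the ordered word of column $j$, and the $k/2$ ordered rows $i$ with $Z_{ij}=1$. This adds $3+k/2$ servings. The only new agents are the $k/2$ markers of these rows, so this set is safe too. By Lemma 3.1, $q^Z$ is valid.

**Constructing a solution from a menu.** Let $q$ be valid and have size at most $B$. Let $\sigma$ be its number of servings of small options, and put
$$x_t=q_{e_t}+q_{f_t}+q_{f'_t}-|X_t|-3L .$$
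The size bound reads
$$x_1+x_2+x_3+q_u+\sigma\le k+g. \tag{3}$$

*Step 1: the large options.* Each of $e_t,f_t,f'_t$ is accepted by at least $2L-1$ agents. Suppose one of these options is safe on its own. One of $a_t,b_t,c_t$ does not accept it, and needs at least $2L-1$ servings from the other two. Then
$$x_t\ge L-2-|X_t|\ge 2g>k+g .$$
If none is safe on its own, then Lemma 3.1 for $a_t,b_t,c_t$ gives
$$q_{e_t}+q_{f_t}\ge|X_t|+2L,\qquad q_{e_t}+q_{f'_t}\ge|X_t|+2L,\qquad q_{f_t}+q_{f'_t}\ge2L. \tag{4}$$
Summing these yields $x_t\ge0$.

Thus all $x_t$ are nonnegative, and (3) rules out the first case. So (4) holds for every $t$. Its last inequality gives $q_{e_t}\le|X_t|+L+x_t$, that is,
$$|N(e_t)|-q_{e_t}\ge L-1-x_t. \tag{5}$$

*Step 2: the possible safe sets.* Let $S$ be a safe set accepted by a marker, checker or guard. It contains no $f_t$ or $f'_t$. If it contained exactly one option $e_t$, then (3) and (5) would give
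$$q(S)-|N(S)|\le-(L-1)+x_t+q_u+\sigma<0 .$$
If it contains no option $e_t$, then $q(S)\le k+g<2g-2$. Every small option is accepted by $2g-2$ guards, so in this case $S=\{u\}$.

The markers accept neither $e_2$ nor $e_3$. Hence $\{u\}$ is safe, so $q_u\ge k$ and
$$x_1+x_2+x_3+\sigma\le g. \tag{6}$$
The agents in $Y_t$ do not accept $u$, so their safe sets contain $E_t$.

*Step 3: at most one serving per group.* By (2) and (5), the shortfall of $E_t$ is at least
$$2g-1-|Y_t|-\sum_{t'\ne t}x_{t'} .$$
Each agent in $Y_t$ must accept at least this many small servings.

For the guard of a group $G$ in $Y_2$, this gives $\sigma-q(G)\ge g-1-x_1-x_3$. Combining it with (6), and arguing in the same way for $Y_3$, we get
$$q(G)+x_2\le1\quad\text{and}\quad q(G)+x_3\le1\qquad\text{for every group }G. \tag{7}$$
For a checker, it gives $\sigma\ge3-x_2-x_3\ge1$. So some group has $q(G)\ge1$, and (7) forces $x_2=x_3=0$. In particular, the shortfall of $E_1$ is at least $3$.

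*Step 4: rows and columns agree.* Let $E_1\cup S'$ be a safe set of a checker of column $j$, where $S'$ consists of small options. Discard from $S'$ the options that are not ordered, which preserves safety. No marker lies in $N(E_1)$, so
$$|S'|\ge3+\#\{\text{markers in }N(S')\}.$$

By (7), the row words in $S'$ come from distinct rows, and each brings its own marker. Besides these, $S'$ can contain only the two fillers and one word of column $j$. It must therefore contain all three, and the column word can bring no further marker.

Thus some word $\beta^j\in\mathcal C_j$ is ordered. Moreover, whenever $\beta^j_i=1$, a word of row $i$ is ordered and its $j$th letter is 1.

Let $Z$ have columns $\beta^1,\dots,\beta^k$. Let $Z'$ have the ordered row words as its rows, with a zero row wherever none is ordered. We have shown that $Z\le Z'$ entrywise. By balance, $Z$ has exactly $k^2/2$ ones and $Z'$ has at most that many. So $Z=Z'$, every row has an ordered word, and $Z$ is a solution.

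Finally, $\sigma=g$, so (3) gives $x_1=0$ and $q_u=k$. Since every $x_t$ is zero, all inequalities in (4) are tight. They determine the remaining quantities, and $q=q^Z$. ∎

### 4.2 Computational Complexity

A *$\kappa$-system* consists of at most $\kappa$ constraints, each on at most $\kappa$ Boolean variables and given by its list of satisfying assignments. Every variable must occur in one, two or three constraints. The following routine lemma is proved in Appendix C.

**Lemma 4.2.** *A $\kappa$-system can be converted in time $2^{O(\kappa)}$ into a balanced crossword of order $6\kappa$ whose solutions are in bijection with the satisfying assignments of the system. The words of $\mathcal R_i$ correspond to the satisfying assignments of constraint $i$, and row $i$ of a solution records the restriction of the assignment to that constraint.*

The *Satisfiability Hypothesis* of Stearns and Hunt [18] states that for no $\varepsilon>0$ can the satisfiability of CNF formulas of bit length $\ell$ be decided in deterministic time $O(2^{\ell^{1-\varepsilon}})$. It is weaker than the Exponential Time Hypothesis, and the recently reported subexponential algorithms for 3-SAT do not contradict it [16, 17].

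**Theorem 4.3.** *A CNF formula of length $\ell$ can be converted in time $2^{O(\sqrt\ell)}$ into a bound $B$ and a unit serving instance with $O(\sqrt\ell)$ agents, such that a valid menu of size at most $B$ exists if and only if the formula is satisfiable. Hence, under the Satisfiability Hypothesis, no deterministic algorithm finds a minimum sized valid menu in time $2^{O(n^{2-\varepsilon})}m^{O(1)}$ for a fixed $\varepsilon\in(0,1)$, even with unit servings.*

*Proof.* By standard transformations, we may assume that there are $\ell'=O(\ell)$ clauses, each with at most three literals, and that each variable occurs in at most three clauses. Divide the clauses into at most $\lceil\sqrt{\ell'}\rceil$ batches of at most $\lceil\sqrt{\ell'}\rceil$ clauses each. Listing the satisfying assignments of each batch gives a $\kappa$-system with $\kappa=3\lceil\sqrt{\ell'}\rceil$.

Lemma 4.2 and Theorem 4.1 now give an instance with $222\kappa+34$ agents and $2^{O(\kappa)}$ options. An algorithm as in the statement would decide the formula in time $2^{O(\ell^{1-\varepsilon/2})}$. ∎

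## 5 Formulations for Valid Menus

### 5.1 Mixed Integer Programs

**Theorem 5.1.** *For every $\varepsilon>0$ there is a constant $c$ such that, for all sufficiently large $n$, some unit serving instance $I$ with $n$ agents and at most $n^c$ options has the following property. Every mixed integer formulation of $\Gamma(I)$ has at least $(1-\varepsilon)n^2$ auxiliary integer variables.*

**Proof Overview.** We scale up Example 1.1 and apply the parity argument behind the midpoint lemma of Lubin, Zadik and Vielma [15]. To reach the constant 1, nearly every agent must be able to compete with an almost arbitrary half of the others. If each agent did so through its own dishes, the others would accept so much food that their constraints could become vacuous. We therefore let agents share dishes within teams of constant size.

*Proof.* Fix an odd integer $b\ge3$ and an even integer $D\ge8b^2$. Put
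$$J=\binom D{D/2},\qquad \eta=\frac{4b^2}{D}\le\frac12 .$$
Constants in $O(\cdot)$ may depend on $b$ and $D$.

**Creating the instance.** Let $a$ be the largest multiple of $2bJD$ with $a+a/(2b)-D\le n$. There is a set $X$ of $a$ *active* agents, divided into $a/D$ teams of size $D$. There is also a padding set $P$ of $a/(2b)-D$ agents.

For each $D/2$-element subset $K$ of a team and each $b$-element set $V\subseteq X$, create an option $(K,V)$ accepted by $P\cup K\cup V$. Each of the remaining $O(1)$ agents accepts only a private option. Every menu below orders these private options once, and we ignore them from now on. There are $O(n^{b+1})$ options in total.

**A family of valid menus.** A *pattern* $\phi$ specifies, for each team, a partition of $X$ into $J$ classes $W_K$ of equal size. The classes are indexed by the $D/2$-element subsets $K$ of that team. Cut each class into *blocks* of size $b$ by a fixed rule. The menu $q^\phi$ orders $b+1$ copies of $(K,V)$ for each $K$ and each block $V$ of $W_K$.

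For an active agent $i$, put
$$T_i^\phi=\bigcup_{K\ni i}W_K .$$
This set has $a/2$ members. There are $a/(2b)$ ordered options $(K,V)$ with $i\in K$, and together they provide
$$(b+1)\frac a{2b}=\frac a2+|P|+D$$
servings. They are accepted only by agents in $T_i^\phi$, in $P$, or in the team of $i$. So they form a safe set. The padding agents accept this set as well, and hence $q^\phi$ is valid.

**Valid midpoints come from close patterns.** For patterns $\phi$ and $\psi$, the vector $\bar q=(q^\phi+q^\psi)/2$ is a menu, since $b+1$ is even. We claim that if $\bar q$ is valid, then
$$|T_i^\phi\,\triangle\,T_i^\psi|\le\eta a\qquad\text{for all }i\in X. \tag{8}$$

Let $S\subseteq A_i$ be safe under $\bar q$. Let $U\subseteq T_i^\phi$ be the union of the blocks $V$ such that $(K,V)\in S$, $i\in K$, and $q^\phi$ orders $(K,V)$. These blocks are disjoint, so there are $|U|/b$ of them. Any other option of $S$ ordered by $q^\phi$ has $i\in V$, and there is at most one such option per team. Thus
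$$q^\phi(S)\le(b+1)\left(\frac{|U|}b+\frac aD\right).$$

Define $U'\subseteq T_i^\psi$ in the same way. Since $S$ is safe and $N(S)\supseteq P\cup U\cup U'$,
$$(b+1)\left(\frac{|U|+|U'|}{2b}+\frac aD\right)\ \ge\ \frac a{2b}-D+\frac{|U|+|U'|+|U\triangle U'|}2 .$$
Multiplying by $2b$ and rearranging gives
$$\left(\frac a2-|U|\right)+b\,|U\triangle U'|+\left(\frac a2-|U'|\right)\ \le\ \frac{2b(b+1)a}D+2bD .$$
By the triangle inequality, the left side is at least $|T_i^\phi\triangle T_i^\psi|$. For large $a$, the right side is at most $\eta a$. This proves (8).

**Counting.** For one team, the number of partitions is the largest of at most $(a+1)^J$ multinomial coefficients with sum $J^a$. Since $J\ge2^D/(D+1)$, the logarithm of the number of patterns is at least
$$\frac aD\log\frac{J^a}{(a+1)^J}\ \ge\ \left(1-\frac{\log(D+1)}D\right)a^2-O(a\log a).$$

The sets $T_i^\phi$ determine $\phi$: for a team $\tau$, agent $j$ lies in the class indexed by $\{i\in\tau:j\in T_i^\phi\}$. Hence, for fixed $\phi$, the number of patterns $\psi$ satisfying (8) is at most
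$$\Bigl(\sum_{r\le\eta a}\binom ar\Bigr)^a\le2^{H(\eta)a^2},$$
where $H$ is the binary entropy function.

Now let $C$ be a formulation with $t$ auxiliary integer variables. Each $q^\phi$ has entries at most $b+1\le n$, so we can choose $(q^\phi,z^\phi,w^\phi)\in C$ with $z^\phi\in\mathbb Z^t$. If $z^\phi\equiv z^\psi\pmod2$, then the midpoint of the two chosen points lies in $C$ and has integral $q$ and $z$ coordinates. In that case $\bar q$ is valid and (8) holds.

Each of the $2^t$ parity classes therefore contains at most $2^{H(\eta)a^2}$ patterns, and
$$t\ge\left(1-\frac{\log(D+1)}D-H(\eta)\right)a^2-O(a\log a).$$
Here $a\ge\frac{2b}{2b+1}n-O(1)$. Choosing first $b$, then $D$, and then $n$ large enough gives $t\ge(1-\varepsilon)n^2$. ∎

### 5.2 Linear and Semidefinite Programs

**Theorem 5.2.** *For all sufficiently large $n$, there is a unit serving instance $I$ with $n$ agents and $2^{O(n)}$ options such that every linear or semidefinite formulation of $\operatorname{conv}\Gamma^*(I)$, or of $\operatorname{conv}\Gamma(I)$, has size $2^{\Omega(n^2)}$.*

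We use three known results. The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M_{xy}=\operatorname{tr}(F_xG_y)$ for positive semidefinite $r\times r$ matrices $F_x$ and $G_y$.

**Theorem 5.3 (Factorization [6, 9]).** *Suppose a polytope has a semidefinite formulation of size $r$. Take any points $p_y$ in it and any affine functions $\ell_x$ that are nonnegative on it. Then the matrix $(\ell_x(p_y))$ has psd rank at most $r+1$.*

Expectations below are uniform over $\{0,1\}^h$. A *degree $d$ pseudo-density* is a function $\Psi:\{0,1\}^h\to\mathbb R$ with $\mathbb E\Psi=1$ and $\mathbb E[\Psi p^2]\ge0$ for all polynomials $p$ of degree at most $d/2$. For a function $f$ on $\{0,1\}^h$, define $M^f_\nu(S,x)=f(x_S)$. Here $S$ ranges over the $h$-element subsets of $[\nu]$, $x$ ranges over $\{0,1\}^\nu$, and $x_S$ lists the coordinates in $S$ in increasing order.

**Theorem 5.4 (Lee, Raghavendra and Steurer [13, Theorem 3.8]).** *There is a universal constant $c_0>0$ with the following property. Let $f:\{0,1\}^h\to[0,1]$ and $\varepsilon\in(0,1]$, and let $\Psi$ be a degree $d$ pseudo-density with $\mathbb E[\Psi f]<-\varepsilon$. For every $\nu\ge2h$, the psd rank of $M^f_\nu$ is at least*
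$$\left(\frac{c_0\,\varepsilon\,\nu}{d\,h^2\,\|\Psi\|_\infty\ln\nu}\right)^{d/4}\left(\frac\varepsilon{\|\Psi\|_\infty}\right)^{3/2}\sqrt{\mathbb Ef}.$$

The third result concerns parity constraints on expanders. There is a constant $\gamma>0$ such that, for every large even $w$, some cubic graph on $w$ vertices has at least $\gamma|U|$ edges leaving each vertex set $U$ with $|U|\le w/2$ [3]. Fix such a graph and number its $h=3w/2$ edges.

Give one vertex $v_0$ charge 1 and all others charge 0. An edge assignment $y\in\{0,1\}^h$ *violates* a vertex if the sum over its three edges differs from its charge modulo 2. Summing over all vertices shows that every $y$ violates at least one. Thus
$$f(y)=\frac{\#\{\text{vertices violated by }y\}-1}{w}$$
takes values in $[0,1]$, and $\mathbb Ef=1/2-1/w\ge1/4$.

**Lemma 5.5 (after Grigoriev [10]).** *For large $w$, there is a pseudo-density $\Psi$ of degree $d$, with $d=\Omega(h)$ and $d\le h$, such that $\|\Psi\|_\infty\le2^h$ and $\mathbb E[\Psi f]=-1/w$.*

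Appendix D gives the proof, including the norm bound.

*Proof of Theorem 5.2.* Put $\nu=2^{2h}$. Give each edge $e$ its own $2h$ Boolean variables, which encode a label $\lambda_e\in[\nu]$. For each vertex, create a constraint on the $6h$ variables of its edges that allows *all* assignments. This is a $6h$-system.

Lemma 4.2 and Theorem 4.1 give an instance $I$ with $1332h+34$ agents and $2^{O(h)}$ options. Its minimum sized valid menus are the menus $q^\lambda$, one for each labeling $\lambda\in[\nu]^h$. For each vertex $v$ and each labeling $\alpha$ of its three edges, there is a row option $o(v,\alpha)$. The menu $q^\lambda$ orders it once if $\lambda$ extends $\alpha$, and otherwise does not order it.

For $x\in\{0,1\}^\nu$, let $O_x$ consist of the options $o(v,\alpha)$ for which the three bits $x_{\alpha_e}$ violate $v$. The affine function $\ell_x(q)=(q(O_x)-1)/w$ satisfies
$$\ell_x(q^\lambda)=f(x_{\lambda_1},\dots,x_{\lambda_h})\ge0 .$$
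So $\ell_x$ is nonnegative on $\operatorname{conv}\Gamma^*(I)$. On the labelings with $\lambda_1<\dots<\lambda_h$, these values form the matrix $M^f_\nu$.

Suppose $\operatorname{conv}\Gamma^*(I)$ has a semidefinite formulation of size $r$. Apply Theorems 5.3 and 5.4 with Lemma 5.5 and $\varepsilon=1/h<1/w$. This gives
$$r+1\ \ge\ \frac12\left(\frac{c_0\,2^h}{2h^5}\right)^{d/4}\bigl(h\,2^h\bigr)^{-3/2}=2^{\Omega(h^2)} .$$

For a given $n$, take the largest admissible $h$ with $1332h+34\le n$, and add $O(1)$ agents with private options. Finally, a formulation of $\operatorname{conv}\Gamma(I)$ becomes one of $\operatorname{conv}\Gamma^*(I)$ after adding the equation that fixes the menu size. The same bound therefore applies to it. ∎

The instances in Theorems 4.3 and 5.2 have exponentially many options. The next proposition, proved in Appendix D, shows that this is nearly unavoidable.

**Proposition 5.6.** *For $n\ge2$, a minimum sized valid menu can be found in time $(nm)^{O(n\log n)}|I|^{O(1)}$, and $\operatorname{conv}\Gamma(I)$ has a linear formulation of size $(nm)^{O(n\log n)}$. In particular, a size lower bound of $2^{\Omega(n^2)}$ requires $m=2^{\Omega(n/\log n)}$.*

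## 6 Conclusions and Discussion

The number of options can be removed both from the count of auxiliary integer variables in [1] and from the exponent of the pessimistic running time. The quadratic dependence on the number of agents remains. It is unconditionally necessary for exact mixed integer, linear and semidefinite formulations. For algorithms, the power 2 is necessary under the Satisfiability Hypothesis.

We determined the leading constant only for integer variables. It is open whether linear formulations can require size $2^{(1-o(1))n^2}$. Our reduction also relies on an exact budget. It would be interesting to know whether a valid menu within a factor $1+\varepsilon$ of the minimum can be found in time $2^{O_\varepsilon(n)}|I|^{O(1)}$.

## A Related Work

The model, the safe set criterion and the use of one binary variable per ordered pair of agents are due to Aziz et al. [1]. They also prove NP-hardness for unit servings. Their reduction uses a number of agents linear in the size of an exact cover instance, so it does not separate the two consumption models by their dependence on $n$. A closely related Hall type condition appears in the characterization of equimatchable bipartite graphs by Lesk, Plummer and Pulleyblank [14].

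**Relations to Mixed Integer Formulations.** Hildebrand et al. [11] and Cevallos et al. [4] bound the number of integer variables in formulations of limited size. Theorem 5.1 has no size limit, but requires the valid menus themselves to be described. Its parity step is the midpoint argument of [15]. Since the quantities are already integer variables, we apply that argument to menus that agree modulo 2. The new ingredient is the team construction that attains the constant 1.

**Relations to Extension Complexity.** Gajarský et al. [7] study formulation size as a function of a parameter. Göös et al. [8] obtain linear lower bounds by composing parity constraints on expanders with gadgets. Theorem 5.2 follows that general approach, with the analytic work supplied by [10, 13]. Kothari and Lin [12] have recently given exponential semidefinite lower bounds for constraint satisfaction problems. We do not need them, because Theorem 4.1 accommodates labels with linearly many bits, and there the bound of [13] already has the right order in the exponent.

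**Relations to Parameterized Lower Bounds.** Dividing an input of size $\ell$ into $\sqrt\ell$ batches is a familiar route to quadratic exponents; see, for example, [2]. We claim no novelty for this step or for Lemma 4.2. The step specific to Menu Selection is checking all $k^2$ crossings with $O(k)$ agents and unit servings.

## B Omitted Material from Section 3

*Proof of Proposition 3.3.*

**Mixed integer formulation.** Use binary variables $y^i_j$ for $j\ne i$, and continuous variables $w^i_o$ for $o\in A_i$. For each $i$, impose
$$0\le w^i_o\le q_os_o,\qquad w^i_o\le n\,y^i_j\quad(j\in N(o)\setminus\{i\}),\qquad \sum_{o\in A_i}w^i_o\ge1+\sum_{j\ne i}y^i_j .$$
Identify $y$ with the profile $T_i=\{i\}\cup\{j:y^i_j=1\}$. In a feasible solution, $w^i_o$ vanishes outside $O_i(T)$, so (1) holds. Conversely, given (1), set $w^i_o=\min(q_os_o,n)$ on $O_i(T)$ and $w^i_o=0$ elsewhere.

**Algorithm.** Build an acyclic digraph with a source, a sink, and a node $(T,r)$ for each profile $T$ and each $r\in\{0,\dots,n\}^N$. Join the source to each node $(T,(|T_i|)_{i\in N})$, and each node $(T,0)$ to the sink.

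For a node $(T,r)$ and an option $o$, put $r'_i=\max(0,r_i-s_o)$ if $o\in O_i(T)$, and $r'_i=r_i$ otherwise. If $r'\ne r$, add an arc from $(T,r)$ to $(T,r')$ with label $o$ and length $s_o$. Unlabeled arcs have length zero.

Counting the labels on a source–sink path gives a menu satisfying (1). Conversely, every valid menu dominates such a *path menu*: fix a profile satisfying (1), process the ordered copies one at a time, and skip those that leave $r$ unchanged. A shortest path thus gives a minimum sized valid menu. The digraph has $O(2^{n(n-1)}(n+1)^nm)$ arcs, which yields the running time.

**Linear formulations.** Adding food preserves validity. Hence $\operatorname{conv}\Gamma(I)$ is the convex hull of the path menus plus $\mathbb R^O_{\ge0}$. Unit flows in an acyclic digraph are convex combinations of paths, so this set has a formulation with one inequality per arc and $m$ more. Fixing the size by an equation gives $\operatorname{conv}\Gamma^*(I)$.

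For $\Lambda(I)$, use the subsets $U\subseteq N$ as nodes. Add an arc labeled $o$ from $U$ to $U\cup U'$ whenever $U'\subseteq N(o)\setminus U$ and $1\le|U'|\le s_o$. A menu is optimistically valid exactly when it dominates the label count of a path from $\emptyset$ to $N$. There are at most $3^nm$ arcs, and the same flow formulation applies. ∎

## C Omitted Material from Section 4

*Proof of Lemma 4.2.* Each variable shares a constraint with at most $3(\kappa-1)$ others. We can therefore greedily color the variables with $3\kappa$ colors so that the variables of each constraint have distinct colors. In a $3\kappa\times3\kappa$ grid, let cell $(i,j)$ hold the variable of color $j$ in constraint $i$, if there is one. All other cells are blank.

The dictionary of row $i$ lists the satisfying assignments of constraint $i$, with zeros in the blank cells. A row without a constraint has only the zero word. The dictionary of a column contains all words that vanish on its blank cells and agree on cells holding the same variable. All occurrences of a variable lie in one column, so the solutions correspond bijectively to the satisfying assignments.

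It remains to balance the crossword. Write $\bar\alpha$ for the bitwise complement of $\alpha$. For each word $\alpha$ of the original row $i$, give the new row $i$ the word $(\alpha,\bar\alpha)$, and the new row $3\kappa+i$ the word $(\bar\alpha,\alpha)$. Treat the columns in the same way.

The upper left block of a new solution is an original solution $Z$, and it determines the other three blocks. The new solutions are thus exactly the matrices
$$\begin{pmatrix}Z&\bar Z\\ \bar Z&Z\end{pmatrix}.$$
Every dictionary has at most $2^{3\kappa}$ words, and all of them can be listed in time $2^{O(\kappa)}$. ∎

## D Omitted Material from Section 5

*Proof of Lemma 5.5.* Let $d$ be the largest even integer below $\gamma w/4$. For large $w$ we have $4\le d\le h$, since $\gamma\le3$. Write $\delta(U)$ for the set of edges leaving a vertex set $U$, and call such edge sets *cuts*. By expansion, a cut with at most $d$ edges equals $\delta(U)$ for exactly one $U$ with $|U|\le w/2$, and this set satisfies $|U|<w/4$.

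Put $\operatorname{sgn}(U)=-1$ if $v_0\in U$, and $\operatorname{sgn}(U)=1$ otherwise. With $\chi_F(y)=(-1)^{\sum_{e\in F}y_e}$, define
$$\Psi=\sum_{|U|<w/4,\ |\delta(U)|\le d}\operatorname{sgn}(U)\,\chi_{\delta(U)} .$$
Then $\mathbb E\Psi=1$ and $\|\Psi\|_\infty\le2^w\le2^h$.

The indicator that $v$ is violated is $\bigl(1-\operatorname{sgn}(\{v\})\chi_{\delta(\{v\})}\bigr)/2$. Its product with $\Psi$ has expectation zero. Hence $\mathbb E[\Psi f]=-1/w$.

It remains to show that the matrix $(\mathbb E[\Psi\chi_F\chi_{F'}])$, indexed by the edge sets of size at most $d/2$, is positive semidefinite. Call $F$ and $F'$ equivalent if $F\triangle F'$ is a cut. Entries between different classes vanish.

In one class, fix $F_0$ and write $F\triangle F_0=\delta(U_F)$ with $|U_F|<w/4$. Then $F\triangle F'=\delta(U_F\triangle U_{F'})$ has at most $d$ edges, and $|U_F\triangle U_{F'}|<w/2$. The entry is therefore
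$$\operatorname{sgn}(U_F\triangle U_{F'})=\operatorname{sgn}(U_F)\operatorname{sgn}(U_{F'}).$$
Each diagonal block is thus the outer product of a vector with itself. ∎

*Proof of Proposition 5.6.* We use the pigeonhole argument of Eisenbrand and Shmonin [5]. Let $q$ be a vertex of $\operatorname{conv}\Gamma(I)$, and let $T$ satisfy (1) for $q$. For menus, (1) is equivalent to
$$\sum_{o\in O_i(T)}\min(s_o,n)\,q_o\ge|T_i|\qquad(i\in N).$$
If $q_o>n$, then both raising and lowering $q_o$ by one preserve this system. This is impossible at a vertex, so $q_o\le n$ for all $o$.

Suppose $q$ orders $p$ distinct options, where $2^p>(pn+1)^n$. Then two distinct subsets $S,S'$ of these options have the same column sums in the system. Both menus $q\pm(\mathbf 1_S-\mathbf 1_{S'})$ are valid, which is again impossible. Hence $p=O(n\log n)$.

There are thus $(nm)^{O(n\log n)}$ candidates for a vertex. Some vertex has minimum size, and validity can be tested in polynomial time by the matching argument in Lemma 3.1. This gives the algorithm. Writing $\operatorname{conv}\Gamma(I)$ as the convex hull of its vertices plus $\mathbb R^O_{\ge0}$ gives the formulation. ∎
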